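# Diffusion models for Gaussian mixtures: No closed form for Wasserstein errors or flow maps

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data, Pierret and Galerne solve the probability flow ODE of a diffusion model and compute the Wasserstein error of each sampler exactly. They leave open the extension to Gaussian mixtures. We prove that no general extension exists, even if formulas may use primitives, inverses and arbitrary analytic functions of boundedly many variables. First, for almost every choice of $K+1$ Gaussians on the line, the 2-Wasserstein distance from their mixture to a Gaussian satisfies no algebraic partial differential equation in the $K$ weights. For an explicit family of mixtures, the same holds for the errors of the Euler, Heun and Runge–Kutta samplers. Second, for every mixture with a common covariance and all but countably many horizons, we determine exactly how many variables the special functions in a formula for the flow map must have. In dimension $d$, two components can already require $d$ variables, and almost every mixture does.

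## 1. Introduction

Diffusion models generate data by reversing a noising process, with either a backward SDE or the probability flow ODE (Song et al., 2021). Their accuracy is usually studied through upper bounds. Pierret and Galerne (2025) take another route. For Gaussian data they solve both equations and obtain the exact 2-Wasserstein error caused by initialization, truncation and discretization.

How far does this approach extend? Their closing discussion singles out Gaussian mixtures, whose score is still elementary. Among the obstacles they name two missing formulas, one for the Wasserstein distance and one for the solution of the flow. We know of no published proof that either formula cannot exist.

Such a proof needs a generous notion of formula, since even in dimension one the solution involves the normal distribution function and an inversion. We therefore admit *every* analytic function of $k$ variables as a building block, and call the least sufficient $k$ the *arity*. Our contributions are as follows.

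- For $K+1$ components, the Wasserstein distance and the errors of the standard deterministic samplers can have arity $K$ in the weights, the largest possible value.
- For every mixture with a common covariance, we count the algebraically independent derivatives of the flow map up to an additive constant. This determines its arity.
- For almost every mixture of at least two Gaussians in $\mathbb R^d$, the flow map has arity $d$, again the largest possible value.

**Plan of the paper:** Section 2 recalls the probability flow and defines closed forms. Section 3 treats Wasserstein errors and Section 4 treats ODE solutions. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries: Probability Flow and Closed Forms

Let $p_t$ be the law of the solution of $dx_t=-\beta_tx_t\,dt+\sqrt{2\beta_t}\,d\mathbf w_t$ with $x_0\sim p_{\rm data}$, where $\beta$ is positive and continuous. Put $B_t=\int_0^t\beta$ and $\mathcal N_0=\mathcal N(0,I)$. The probability flow ODE is
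$$\dot x=-\beta_t\,[x+\nabla\log p_t(x)].\tag{1}$$
We write $\Phi_{t,T}$ for its solution map from time $T$ back to time $t$. We allow $t=0$ when all component covariances are invertible.

For $k\ge1$, let $\mathcal E_k$ be the smallest class of holomorphic germs, in any number of variables, with the following properties:

- It contains the polynomials and all germs of at most $k$ variables.
- It is closed under composition, partial differentiation and local inversion of maps.
- It contains $f$ whenever it contains all first derivatives of $f$.

The **arity** of a real analytic map on a connected open set is the least $k$ such that, at some point, its components belong to $\mathcal E_k$. Already $\mathcal E_1$ contains matrix square roots, the score of every Gaussian mixture, and every finite neural network with analytic scalar activations.

Let $\omega_f(n)$ be the transcendence degree over $\mathbb C$ of the partial derivatives of order at most $n$ of the components of $f$. It does not depend on the base point. The following counting argument goes back to Hilbert and Ostrowski (1920); see Appendix A.

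**Proposition 1 (Derivatives of a closed form).** *If $f\in\mathcal E_k$, then $\omega_f(n)=O(n^k)$. If $f$ is built by the same operations from polynomials and univariate solutions of algebraic differential equations, then $\omega_f$ is bounded.*

A function is **differentially transcendental** if no nonzero polynomial in its variables and its derivatives of order $\ge0$ vanishes identically. Such a function of $K$ variables has $\omega(n)=\binom{n+K}{K}$, so its arity is $K$.

## 3. Wasserstein Errors

We begin with a family for which the flow itself has a closed form.

**Assumption 1.** *The data distribution is*
$$p_w=w_0\,\mathcal N(0,1)+\sum_{k=1}^Kw_k\,\mathcal N(\mu_k,1),\qquad w_0=1-\sum_{k\ge1}w_k,$$
*where $K\ge1$ and the $\mu_k$ are positive and linearly independent over $\mathbb Q$.*

A *deterministic sampler* $S_w$ is one of the following maps:

- the exact flow $\Phi_{\varepsilon,T}$ with $\varepsilon>0$;
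- a finite, possibly empty, sequence of explicit Runge–Kutta steps for the reversed ODE, with nonnegative coefficients, on a grid independent of $w$, evaluating the score at positive times only.

This includes Euler, Heun and RK4 on every grid of $[\varepsilon,T]$.

**Proposition 2 (Errors of deterministic samplers).** *Under Assumption 1, for every deterministic sampler, the error*
$$\mathcal W(w_1,\dots,w_K)=\mathbf W_2\big((S_w)_\#\mathcal N_0,\;p_w\big)^2$$
*is real analytic on the open simplex and differentially transcendental. Its arity is $K$.*

The empty sampler gives $\mathbf W_2(\mathcal N_0,p_w)^2$. For this distance the conclusion is generic.

**Proposition 3 (Distance from a mixture to a Gaussian).** *Let $K\ge1$. For Lebesgue-almost every $(\mu_k,\sigma_k)_{0\le k\le K}$ and every nondegenerate Gaussian $q$ on $\mathbb R$, the function*
$$(w_1,\dots,w_K)\mapsto\mathbf W_2\Big(\sum_{k=0}^Kw_k\,\mathcal N(\mu_k,\sigma_k^2),\;q\Big)^2$$
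*is real analytic on the open simplex and differentially transcendental.*

Both propositions are proved in Appendix B.

**Remark.** With two components, these results exclude formulas built from elementary functions, erf and its inverse, and Bessel or hypergeometric functions with fixed parameters. With three components they exclude all univariate analytic functions, including the Gamma function. No finite library of special functions covers all $K$. Taking a product with a standard Gaussian carries the examples to every dimension.

**Links with related work.** The lack of a formula for $\mathbf W_2$ between mixtures motivates the substitute distances of Chen et al. (2019) and Delon and Desolneux (2020). The closest negative result we know is that of Watanabe et al. (2004), who show that the Kullback–Leibler divergence of a normal mixture is not analytic at weight zero. We use the same source of divergence. Non-analyticity at a boundary point does not exclude a formula, as $w\log w$ shows. Our conclusion comes from the *rate* of divergence, through a several-variable argument modelled on the theorem of Maillet (1903).

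## 4. ODE Solutions

**Assumption 2.** *$p_{\rm data}=\sum_{k=0}^Kw_k\,\mathcal N(\mu_k,\Sigma)$ on $\mathbb R^d$, with positive weights, distinct means and any $\Sigma\succeq0$.*

A *splitting* is an orthogonal decomposition of $\mathbb R^d$ whose projections are independent under $p_{\rm data}$. Let $r$ be the minimum, over all splittings, of the largest dimension of a factor. The flow acts separately on the factors, so its arity is at most $r$. Set
$$\delta(h,n)=h\binom{n+h}{h}-\binom{n+h-1}{h}.$$
For a map of $\mathbb R^h$, the first term counts the derivatives of order at most $n$. The second counts the relations obtained by differentiating the conservation of mass,
$$p_t(\Phi)\det D\Phi=p_T.\tag{2}$$
The next result says that all other algebraic relations together remove only boundedly many degrees of freedom.

**Proposition 4 (Exact complexity of the flow map).** *Under Assumption 2, fix $t$. There are a splitting, with dimensions $d_1,\dots,d_q$, and a constant $C$ such that, for all but countably many $T>t$,*
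$$\Big|\,\omega_{\Phi_{t,T}}(n)-\sum_{i=1}^q\delta(d_i,n)\Big|\le C\qquad\text{for all }n\ge1.\tag{3}$$
*For these $T$, the arity of $\Phi_{t,T}$ is exactly $r$.*

**Proposition 5 (Two components, and generic mixtures).**

1. *For two components, $r$ is the number of eigenspaces of $\Sigma$ onto which $\mu_1-\mu_0$ has a nonzero projection.*
2. *Fix $d\ge2$, $K\ge1$ and any $0\le t<T$. For Lebesgue-almost every mixture $\sum_{k=0}^Kw_k\,\mathcal N(\mu_k,\Sigma_k)$, the map $\Phi_{t,T}$ has arity $d$.*

Both propositions are proved in Appendix C.

**Remark.** The score of $\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ is a linear map plus a single hyperbolic tangent term. If $\Sigma$ is scalar, the flow has arity one. For generic $\Sigma$ and $\mu$, even arbitrary analytic functions of $d-1$ variables cannot express it.

**Links with related work.** The Gaussian flow appears in Khrulkov et al. (2023) and Pierret and Galerne (2025). Biroli and Mézard (2026) use the reduction of the isotropic two-component mixture to one dimension. Lavenant and Santambrogio (2022) show that the flow need not be an optimal transport, which leaves open whether it has a formula. Proposition 4 is an analogue, in every dimension, of the maximality of the Galois groupoid of Malgrange (2001) for Painlevé equations (Casale and Weil, 2018; Blázquez-Sanz et al., 2020). From that theory we borrow the idea of obtaining lower bounds by specialization (Casale and Davy, 2022).

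## 5. Discussion and Limitations

Our results concern exact formulas and place no limit on numerical approximation. Infinite series, and definite integrals with more than $k$ parameters, are not operations of $\mathcal E_k$. We do not treat the final error of stochastic samplers, and we do not know whether the exceptional set of horizons in Proposition 4 is empty.

For unequal covariances we obtain only a generic statement. A classification would have to account for further cases. For example, take the centered mixture with covariances $\operatorname{diag}(a,b)$ and $\operatorname{diag}(b,a)$. Put $s=e^{2B_t}-1$ and $\xi=e^{B_t}x$. Differentiation shows that, on $\xi_1>0$, the flow conserves
$$\kappa=\frac{\xi_1\xi_2}{\sqrt{(s+a)(s+b)}}\qquad\text{and}\qquad w_0\,G_\kappa\Big(\frac{\xi_1}{\sqrt{s+a}}\Big)+w_1\,G_\kappa\Big(\frac{\xi_1}{\sqrt{s+b}}\Big),$$
where $G_\kappa(x)=\int_x^\infty e^{-(v^2+\kappa^2/v^2)/2}\,dv/v$. This flow is thus solved by one quadrature with a parameter, followed by an inversion.

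## 6. Conclusion

Adding one component to a Gaussian already destroys both the formula for the Wasserstein error and the formula for the flow. Generically, each of the two requires a special function of as many variables as it has itself.

## References

- Atiyah, M. and Macdonald, I. *Introduction to Commutative Algebra*. 1969.
- Biroli, G. and Mézard, M. Some remarks on the connection between generative diffusion and optimal transport. arXiv:2610.13614, 2026.
- Blázquez-Sanz, D., Casale, G. and Díaz Arboleda, J. S. Malgrange–Galois groupoid of Painlevé VI equation with parameters. arXiv:2005.10291, 2020.
- Casale, G. and Davy, D. Spécialisation du groupoïde de Galois d'un champ de vecteurs. *Ann. Inst. Fourier*, 2022.
- Casale, G. and Weil, J.-A. Galoisian methods for testing irreducibility of order two nonlinear differential equations. *Pacific J. Math.*, 2018. arXiv:1504.08134.
- Chen, Y., Georgiou, T. and Tannenbaum, A. Optimal transport for Gaussian mixture models. *IEEE Access*, 2019.
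- Delon, J. and Desolneux, A. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.*, 2020.
- Deneufchâtel, M., Duchamp, G., Hoang Ngoc Minh, V. and Solomon, A. Independence of hyperlogarithms over function fields via algebraic combinatorics. *CAI*, 2011.
- Écalle, J. *Les fonctions résurgentes III*. 1985.
- Khrulkov, V. et al. Understanding DDPM latent codes through optimal transport. *ICLR*, 2023.
- Kolchin, E. *Differential Algebra and Algebraic Groups*. 1973.
- Lavenant, H. and Santambrogio, F. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
- Maillet, E. Sur les séries divergentes et les équations différentielles. *Ann. Sci. ENS*, 1903.
- Malgrange, B. Le groupoïde de Galois d'un feuilletage. *Monogr. Enseign. Math.* 38, 2001.
- Ostrowski, A. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 1920.
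- Pierret, E. and Galerne, B. Diffusion models for Gaussian distributions: Exact solutions and Wasserstein errors. *ICML*, 2025. arXiv:2405.14250.
- Song, Y. et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Watanabe, S., Yamazaki, K. and Aoyagi, M. Kullback information of normal mixture is not an analytic function. *IEICE Tech. Rep.*, 2004.

## A. Proof of Proposition 1

A germ of $k$ variables has $\omega(n)\le\binom{n+k}{k}$. Polynomials and univariate solutions of algebraic differential equations have bounded $\omega$.

The derivatives of $f\circ g$ are polynomials in those of $g$ and in the $(\partial^\alpha f)\circ g$. Algebraic relations among the $\partial^\alpha f$ survive composition, so $\omega_{f\circ g}\le\omega_f+\omega_g$. In the same way, for a locally invertible map of $\mathbb C^d$,
$$|\omega_{f^{-1}}-\omega_f|\le d.\tag{4}$$
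Finally, $\omega_{\partial_if}(n)\le\omega_f(n+1)$ and $\omega_f(n)\le1+\sum_i\omega_{\partial_if}(n-1)$. Each operation therefore preserves both bounds. ∎

## B. Proofs of Section 3

For $n\in\mathbb N^K$, write $N=|n|$, $Y=n\cdot\mu$, and
$$g(n)=\log\frac{N!}{n!}-\frac12\sum_kn_k\mu_k^2,\qquad\Gamma_n=e^{g(n)+Y^2/2}.$$
Then $Y\asymp N$, $g(n)=O(N)$, and $g(i)+g(j)\le g(i+j)$. A bounded change of $n$ changes $g(n)$ by $O(\log N)$.

### B.1. A criterion for differential transcendence

**Lemma 1.** *Let $\mu$ be as in Assumption 1. Suppose that $|a_n|\le e^{o(N)}\Gamma_n$, and that $|a_n|\ge e^{-o(N)}\Gamma_n$ for large even $N$. Then the formal series $A=\sum a_nw^n$ is differentially transcendental.*

*Proof.* Put $\vartheta_k=w_k\partial_{w_k}$. After multiplication by a monomial, a differential equation for $A$ reads $Q(w,(\vartheta^\alpha A)_\alpha)=0$. Choose $Q\ne0$ of minimal degree in the second group of variables, and denote its partial derivatives in these variables by $Q_\alpha$. By minimality they do not all vanish at $A$. Define polynomials $\Pi_j$, not all zero, by
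$$\sum_\alpha Q_\alpha(A)\,n^\alpha=\sum_jw^j\,\Pi_j(n).$$
Let $j_0$ minimize $j\cdot\mu$ subject to $\Pi_j\ne0$, and put $J=j_0\cdot\mu$. By independence over $\mathbb Q$, no other index has $j\cdot\mu=J$. Choose $\epsilon>0$ such that no value $j\cdot\mu$ lies in $(J,J+\epsilon)$.

The coefficient of $w^{n+j_0}$ in $Q(A)$ is a sum of polynomially many products $a_{m_1}\cdots a_{m_p}$ with polynomially bounded multipliers. Here $p$ is bounded and $\sum m_i=n+O(1)$. Every factor has an index $n+j_0-j$ with $j\in\mathbb N^K$.

For large $N$, at most one factor in a product has $m_i\cdot\mu\ge Y$. The products containing such a factor sum to
$$\sum_{j\cdot\mu\le J}\Pi_j(n+j_0-j)\,a_{n+j_0-j}=\Pi_{j_0}(n)\,a_n.$$
In every other product, the numbers $Y_i=m_i\cdot\mu$ satisfy $Y_i\le Y-\epsilon$ and $\sum Y_i\le Y+J$. By convexity, $\sum Y_i^2\le(Y-\epsilon)^2+(J+\epsilon)^2$. Also $\sum g(m_i)\le g(n)+O(\log N)$. These products therefore total at most $e^{-\epsilon Y+o(N)}\Gamma_n$.

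It follows that $\Pi_{j_0}(n)\to0$ as $N\to\infty$ through even values. This fails along the even multiples of any $n$ at which the top homogeneous part of $\Pi_{j_0}$ is nonzero. ∎

### B.2. Proposition 2: Errors of deterministic samplers

**Reduction to increasing maps.** In the variable $\gamma=e^{-B_t}$, equation (1) becomes $dx/d\gamma=M$, where
$$M(\gamma,w,x)=\frac{\sum_{k\ge1}w_k\mu_ke^{\gamma\mu_kx-\gamma^2\mu_k^2/2}}{w_0+\sum_{k\ge1}w_ke^{\gamma\mu_kx-\gamma^2\mu_k^2/2}}.$$
Both $M$ and $\partial_xM$ are bounded and nonnegative, being a posterior mean and $\gamma$ times a posterior variance. Each Runge–Kutta stage adds to $x$ a nonnegative combination of values of $M$ at earlier stages. Hence $S_w$ is increasing.

The flow $X_w$ from $\gamma=0$ to $\gamma=1$ is the increasing transport from $\mathcal N_0$ to $p_w$. Thus, with $G\sim\mathcal N_0$,
$$\mathcal W(w)=\mathbb E\,(X_w(G)-S_w(G))^2.$$

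**Regularity.** On $\{w_k\ge0,\ w_0\ge\frac12\}$, every derivative of $M$ in $(w,x)$ is $O(e^{C|x|})$. The displacements $X_w-x$ and $S_w-x$ are bounded. By induction and Gronwall's lemma, each of their $w$-derivatives is $O(e^{C|x|})$. So $\mathcal W$ is smooth up to $w=0$, with a Taylor series $\sum a_nw^n$.

For complex $w$ near an interior point of the simplex and $x$ in a thin horizontal strip, all terms in the denominator of $M$ have small argument. So $M$ is holomorphic and bounded there, and Lipschitz on a smaller such domain. For $w$ close enough to the interior point, all trajectories and stages starting from real $x$ stay in the strip. Hence $\mathcal W$ is analytic on the open simplex.

An algebraic differential equation on any open subset would thus pass to $\sum a_nw^n$. It remains to verify the hypotheses of Lemma 1.

**Pointwise bounds.** For $n\neq0$, let $X_n(x)$ and $S_n(x)$ be the Taylor coefficients of $X_w(x)$ and $S_w(x)$. The sampler only uses values $\gamma\le\bar\gamma$, for some $\bar\gamma<1$.

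If $|w_k|\le c\,e^{-\bar\gamma\mu_kx_+}$ for all $k\geq1$, then $M$ is holomorphic and $O(c)$ on the unit disc about $x$. For small $c$ this gives $|S_w(x)-x|\le1$. Cauchy's inequality, and the same argument for $X_w$, yield
$$|S_n(x)|\le C^Ne^{\bar\gamma Yx_+},\qquad|X_n(x)|\le C^Ne^{Yx_+}.\tag{5}$$

We need a sharper constant for $X_n$. Let $F$ and $\phi$ be the standard normal distribution function and density, and $\bar F=1-F$. Put $L_k=e^{\mu_kx-\mu_k^2/2}$, $v_k=w_kL_k$, $\mu_0=0$, and $X_w(x)=x+z/x$. The equation defining $z$ is
$$\sum_{k\ge0}w_k\,\frac{\bar F(x+z/x-\mu_k)}{\bar F(x)}=1.$$
As $x\to+\infty$, its left side tends to $e^{-z}(1+\sum_{k\ge1}v_k)$, locally uniformly in complex $(v,z)$.

Fix $\rho<1$. By Rouché's theorem, for $x\ge x_\rho$ and $\sum|v_k|\le\rho$ there is exactly one root within distance one of $\log(1+\sum v_k)$. This root is bounded, is holomorphic in $v$, and vanishes at $v=0$. Enlarging $x_\rho$, we have $|z/x|\le1$. Cauchy's inequality on $|v_k|=\rho n_k/N$ gives
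$$|X_n(x)|\le\rho^{-N}\frac{N^N}{\prod n_k^{n_k}}\prod_kL_k^{n_k}\le\rho^{-N}(N+1)^Ke^{g(n)+Yx}.$$
For $x<x_\rho$ we use (5). Thus, for every $\theta>0$,
$$|X_n(x)|\le C_\theta\,e^{\theta N+g(n)+Yx_+}+C_\theta^N.\tag{6}$$

**Upper bound.** Call the first term in (6) *strong*. Call *weak* the second term and the bound on $S_n$ in (5). We have
$$a_n=\sum_{i+j=n,\ i,j\neq0}\mathbb E\,[(X_i-S_i)(X_j-S_j)(G)].$$
Using $\mathbb Ee^{yG_+}\le2e^{y^2/2}$, we bound the three kinds of products.

- Two strong terms contribute $O(e^{\theta N}\Gamma_n)$.
- A strong term of index $i$ and a weak term of index $j$ contribute at most $\Gamma_n\exp\big(\theta N-\frac12(1-\bar\gamma)(j\cdot\mu)Y+O(|j|)\big)$.
- Two weak terms contribute at most $\exp(\bar\gamma^2Y^2/2+O(N))$.

For small $\theta$, the last two are $O(e^{-cN}\Gamma_n)$ with $c>0$. Since $\theta$ is arbitrary,
$$|a_n|\le e^{o(N)}\Gamma_n,\qquad a_n=a_n^0+O(e^{-c'N}\Gamma_n),\tag{7}$$
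where $c'>0$ and the $a_n^0$ are the coefficients of $\mathbb E(X_w(G)-G)^2$.

**Lower bound.** Put $\Psi=\phi\circ F^{-1}$. The distribution function of $p_w$ is $F_w=F-\phi\sum_{k\ge1}w_kh_k$, where $h_k(x)=\int_0^{\mu_k}e^{xv-v^2/2}\,dv$. Gaussian integration by parts and a change of variables give
$$\mathbb E(X_w(G)-G)^2=(\text{affine function of }w)-2\int\Psi(F_w(x))\,dx.\tag{8}$$
We have $\Psi'=-F^{-1}$. By induction, for $N\ge2$,
$$\Psi^{(N)}(F(x))=-\frac{P_{N-2}(x)}{\phi(x)^{N-1}},\qquad P_0=1,\quad P_j=P_{j-1}'+jxP_{j-1}.\tag{9}$$
Since $F^{-1}(F_w(x))-x$ is bounded, each $w$-derivative of the integrand in (8) is $O(e^{C|x|}\phi(x))$. We may therefore differentiate under the integral:
$$a_n^0=\frac{2(-1)^N}{n!}\int P_{N-2}\prod_kh_k^{n_k}\;\phi\,dx.\tag{10}$$
For even $N$, the polynomial $P_{N-2}$ is even, with nonnegative coefficients and leading coefficient $(N-2)!$. The integrand is then nonnegative.

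Restrict the integral to $[Y,Y+1]$ and use $h_k(x)\ge e^{-\mu_k^2/2}(e^{\mu_kx}-1)/x$. On this interval $\prod_k(1-e^{-\mu_kx})^{n_k}\to1$, so $a_n^0\ge cN^{-4}\Gamma_n$. Together with (7), this verifies the hypotheses of Lemma 1. ∎

### B.3. Proposition 3: Distance from a mixture to a Gaussian

Off a null set, one component has strictly the largest variance. After relabelling and an affine change, it is $\mathcal N(0,1)$, and $\sigma_k<1$ for $k\ge1$. For any $q$, the squared distance is an affine function of $w$ plus a nonzero multiple of $\int\Psi(F_w)$, as in (8). We may thus take $q=\mathcal N_0$.

Let $F_k$ be the distribution function of the $k$th component. When $w_0>0$, we have $|F_k-F|\le C\min(F_w,1-F_w)$. Next, $|P_j(x)|\le2^jj!\,(1+|x|)^j$ and $\min(F,\bar F)\le C\phi/(1+|x|)$. By (9), $\Psi$ extends holomorphically to each disc $|u-u_0|<c\min(u_0,1-u_0)$, where it is $O(\Psi(u_0))$. So (8) is analytic on the open simplex and at $w=0$.

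Its coefficients are given by (10), now with $h_k=(F-F_k)/\phi$. Each is analytic in $(\mu,\sigma)\in\mathbb R^K\times(0,1)^K$. Each is also continuous up to $\sigma=(1,\dots,1)$, since $|h_k|\le Ce^{C|x|}$ uniformly near that boundary.

Take any finite set of monomials in $w$ and the derivatives of this series. They are linearly independent exactly when some finite minor of their coefficient matrix is nonzero. By Appendix B.2, some minor is nonzero at a boundary point satisfying Assumption 1. That minor is a nonzero analytic function of $(\mu,\sigma)$, so it vanishes only on a null set. There are countably many sets of monomials, and the claim follows. ∎

## C. Proofs of Section 4

The main task is the lower bound in (3). We first replace the weights by small ones (C.2). The flow then expands in iterated integrals, whose derivations produce a Lie algebra of vector fields (C.3). Finally we show that this algebra is as large as conservation of mass allows (C.4 and C.5).

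### C.1. Normal form

Put $s=e^{2B_t}-1$ and $\xi=e^{B_t}x$. Then (1) becomes $d\xi/ds=-\frac12\nabla\log(p_{\rm data}*\mathcal N(0,sI))$. Relabel and translate so that $\mu_0=0$ is a vertex of the convex hull of the means.

Let $\lambda_a$ be the distinct eigenvalues of $\Sigma$. For $s>-\min\lambda_a$, set $u_a=(s+\lambda_a)^{-1/2}$, $U=(\Sigma+sI)^{-1/2}$, $c_k=U\mu_k$ and $z=U\xi$. With a dot now denoting $\partial_s$,
$$\dot z=\frac{\sum_{k\ge1}E_k\dot c_k}{1+\sum_{k\ge1}E_k},\qquad E_k=\frac{w_k}{w_0}e^{\ell_k},\qquad\ell_k(s,z)=c_k\cdot z-\tfrac12|c_k|^2.\tag{11}$$
Let $Z(s,y)$ be the solution equal to $y$ at the value of $s$ corresponding to the fixed time $t$. Up to affine changes, $Z(s,\cdot)$ is $\Phi_{t,T}^{-1}$. Let $\Omega_n$ be the transcendence degree over $\mathbb C$ of the functions $u_a$, $E_k(s,Z)$ and $\partial_y^\alpha Z$, $|\alpha|\le n$, viewed as functions of $(s,y)$.

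Let $\mathcal S$ be the additive monoid and $\mathcal L$ the free abelian group generated by the functions $\ell_k$. Each $m\in\mathcal L$ is the sum of a function of $s$ and a term $c_m\cdot z$, where $c_m=U\mu_m$ and $\mu_m$ is additive in $m$.

Some linear form is positive on $\mu_1,\dots,\mu_K$. Hence $\mu_m\ne0$ for $m\in\mathcal S\setminus\{0\}$. By rational approximation there is also an additive map $\nu:\mathcal L\to\mathbb Z$ with every $\nu(\ell_k)>0$. We call $\nu(m)$ the *level* of $m$. In the monoid algebra of $\mathcal S$, completed by level, define
$$P=1+\sum_{k\ge1}\frac{w_k}{w_0}[\ell_k],\qquad\log P=\sum_mb_m[m].$$

Replace each $E_k$ in (11) by $\tau^{\nu(\ell_k)}E_k$. Write $y_1+\zeta(s,\tau,\eta)$ for the solution equal to $y_1+\eta$ at $s=s_1$, and put $e_m(s)=e^{m(s,y_1)}$. Applying the derivation $[m]\mapsto\mu_m[m]$ to $\log P$ gives
$$\dot\zeta=\sum_mb_m\,\tau^{\nu(m)}\,\dot c_m\,e_m\,e^{c_m\cdot\zeta},\qquad\zeta=\eta+O(\tau).\tag{12}$$

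We use a classical fact. **(E)** Exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions.

The real point $(s_1,y_1)$ is chosen outside countably many zero sets of nonzero analytic functions, which we specify as they arise. First, we require $m(\cdot,y_1)$ to be nonconstant for every $m\in\mathcal L\setminus\{0\}$. This is possible because $m$ is a nonzero function that tends to $0$ as $s\to\infty$.

### C.2. Changing the weights

**Lemma 2.** *The coefficients of $\eta^\alpha$ in $\zeta$, for $|\alpha|\le n$, have transcendence degree at most $\Omega_n$ over $\mathbb C(\tau)$.*

*Proof.* Put $Z_\alpha=\partial_y^\alpha Z/\alpha!$ and consider the domains
$$\mathsf A=\mathbb C[u,Z,E]\ \subset\ \mathsf B=\mathsf A\big[(Z_\alpha)_{|\alpha|\le n},\ 1/\det D_yZ,\ 1/(1+\textstyle\sum E_k)\big].$$
Let $\mathbb K$ be an algebraic closure of $\mathbb C(\tau)$. There is a nonzero $f\in\mathsf A$ such that every homomorphism $\mathsf A\to\mathbb K$ not vanishing at $f$ extends to $\mathsf B$ (Atiyah and Macdonald, 1969, Prop. 5.23).

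In the coordinates $(s,z)=(s,Z)$, every element of $\mathsf A$ has the form $\sum_mf_m(u,z)e^{m(s,z)}$. By (E), the terms are unique. Sending this element to
$$\sum_mf_m(u(s_1),y_1)\,e^{m(s_1,y_1)}\,\tau^{\nu(m)}$$
thus defines a homomorphism $\varphi_0$. We require $f(s_1,y_1)\ne0$. Setting $\tau=1$ shows that $\varphi_0(f)\ne0$, so $\varphi_0$ extends to $\mathsf B$.

By (11), the generators of $\mathsf B$ satisfy a closed polynomial system of ODEs in $s$. *The weights do not occur in this system*, since they only fix the initial values of the $E_k$. The map
$$\varphi(b)=\sum_j\varphi_0(\partial_s^jb)\,(s-s_1)^j/j!$$
is a homomorphism $\mathsf B\to\mathbb K[[s-s_1]]$ commuting with $\partial_s$, so it produces a formal solution of the system.

Let $\psi(\eta)=\sum_{1\le|\alpha|\le n}\varphi_0(Z_\alpha)\eta^\alpha$, which has invertible linear part. The Taylor coefficients of $\zeta$ in $(s-s_1,\eta)$ are rational in $\tau$. Hence $y_1+\zeta(s,\tau,\psi(\eta))$ yields another formal solution of the system over $\mathbb K$, with the same initial values. By uniqueness, its coefficients of order at most $n$ are the $\varphi(Z_\alpha)$.

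Substituting $\psi^{-1}$ expresses the coefficients of $\zeta$ as $\mathbb K$-affine combinations of the $\varphi(Z_\alpha)$. These have transcendence degree at most $\Omega_n$ over $\mathbb K$. ∎

### C.3. Iterated integrals and vector fields

Let $\Bbbk=\mathbb C(u)$, and let $\mathcal O$ be its subring of functions holomorphic at $s_1$. By (E), the following sums are direct:
$$\mathcal R=\bigoplus_{m\in\mathcal S}\mathcal Oe_m\ \subset\ \widehat{\mathcal R}=\bigoplus_{m\in\mathcal L}\Bbbk e_m.$$
For each $m\in\mathcal S$, choose a basis of a complement of $\partial_s(\mathcal Oe_m)$ in $\mathcal Oe_m$. Call its elements *letters of degree $m$*. A pole survives differentiation, so the letters are linearly independent modulo $\partial_s\widehat{\mathcal R}$. For words in these letters, define $I_\emptyset=1$ and $I_{a\mathbf v}=\int_{s_1}^saI_{\mathbf v}$.

The next lemma is a variant of the theorem of Deneufchâtel et al. (2011).

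**Lemma 3.** *The $I_{\mathbf v}$ are linearly independent over $\widehat{\mathcal R}$.*

*Proof.* Every nonzero differential ideal of $\widehat{\mathcal R}$ contains $1$. Indeed, take a nonzero element with the fewest terms and divide by one of its terms. The derivative has fewer terms, so the element is constant.

Suppose $\sum r_{\mathbf v}I_{\mathbf v}=0$ is a nontrivial relation. Choose it with minimal maximal word length, and then with the fewest words of that length. This length is positive. Let $a_0\mathbf v_0$ be one of the longest words.

Consider all relations supported on these longest words and on shorter words. Their coefficients of $I_{a_0\mathbf v_0}$ form a nonzero differential ideal, so we may assume $r_{a_0\mathbf v_0}=1$. By minimality, the differentiated relation is trivial. Hence all coefficients of longest words are constant, and $\dot r_{\mathbf v_0}+\sum_ar_{a\mathbf v_0}a=0$. This contradicts the independence of the letters. ∎

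By the shuffle formula, $\mathcal A=\bigoplus_{\mathbf v}\mathcal RI_{\mathbf v}$ is a ring. Integration by parts and induction on word length show that it is closed under $\int_{s_1}^s$. The same holds for the subring $\mathcal A(\mathcal S')$ that uses only degrees in a submonoid $\mathcal S'$. Picard iteration in (12) gives $\zeta\in\mathcal A[[\tau,\eta]]^d$.

Let $\mathfrak D$ be the Lie algebra of $\mathcal R$-linear derivations of $\mathcal A$ that commute with $\partial_s$. Given a linear form $\Lambda$ on $\mathcal R$ vanishing on $\partial_s\mathcal R$, define an $\mathcal R$-linear map by
$$\Delta_\Lambda1=0,\qquad\Delta_\Lambda I_{\mathbf va}=\Lambda(a)\,I_{\mathbf v}.$$
It is well defined by Lemma 3 and commutes with $\partial_s$. Sorting shuffles by their last letter gives the Leibniz rule. Thus $\Delta_\Lambda\in\mathfrak D$, and $\Delta_\Lambda\int_{s_1}^sf=\Lambda(f)$ for $f\in\mathcal R$.

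Let $\Delta\in\mathfrak D$ act coefficientwise on series. Then $\Delta\zeta$ solves the linearization of (12), for which $D_\eta\zeta$ is a fundamental matrix. Therefore
$$\Delta\zeta=(V_\Delta\cdot\nabla_\eta)\,\zeta\qquad\text{for a unique }V_\Delta\in\mathbb C[[\tau,\eta]]^d.$$
This is an analogue of the bridge equation of Écalle (1985). It implies $[V_\Delta,V_{\Delta'}]=-V_{[\Delta,\Delta']}$.

Let $\mathfrak g$ be the span of the lowest-order $\tau$-coefficients of the $V_\Delta$, or equivalently of the $\Delta\zeta$. The bracket of two such coefficients is zero or another such coefficient. So $\mathfrak g$ is a Lie algebra of formal vector fields in $\eta$. Writing $j^n$ for truncation at degree $n$, we claim that
$$\dim j^n\mathfrak g\le\Omega_n.\tag{13}$$
Choose $\Delta_1,\dots,\Delta_N$ whose lowest coefficients have independent $n$-jets. Then some scalar coefficients $f_1,\dots,f_N\in\mathcal A[[\tau]]$ of $j^n\zeta$ satisfy $\det(\Delta_if_j)\ne0$. The $\Delta_i$ annihilate $\mathbb C[\tau]$, so the $f_j$ are algebraically independent over $\mathbb C(\tau)$. Lemma 2 now gives (13).

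### C.4. Generating all mass-preserving fields

For a real subspace $H$ of dimension $h$, let $\mathfrak s(H)$ be the Lie algebra of formal fields that take values in $H_{\mathbb C}$, depend only on the projection of $\eta$ onto $H$, and satisfy
$$\operatorname{div}V=(y_1+\eta)\cdot V.$$
Multiplication by the Gaussian density on $H$ identifies these with the divergence-free fields. Hence $\dim j^n\mathfrak s(H)=\delta(h,n)$. For a unit vector $\theta$, the algebra $\mathfrak s(\mathbb R\theta)$ is spanned by $\theta e^{(\theta\cdot z)^2/2}$, where $z=y_1+\eta$.

Let $\bar{\mathfrak g}$ be the Lie algebra of fields $V$ with $j^nV\in j^n\mathfrak g$ for every $n$. Call $H$ **full** if $\mathfrak s(H)\subset\bar{\mathfrak g}$. Subspaces of a full space are full.

**Lemma 4.** *Let $h\ge2$. Suppose $\bar{\mathfrak g}\cap\mathfrak s(H)$ realizes every 1-jet of $\mathfrak s(H)$ and contains a field vanishing to order exactly two. Then $H$ is full.*

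*Proof.* This is the classical argument behind Cartan's classification. The lowest homogeneous parts of these fields span a graded Lie algebra of divergence-free fields. It contains the constant fields, $\mathfrak{sl}(H_{\mathbb C})$, and a nonzero quadratic field.

The divergence-free fields of each degree form an irreducible $\mathfrak{sl}$-module, and $[\eta_2^2\partial_1,\eta_1^k\partial_2]\ne0$ has degree $k+1$. By induction, every degree is complete. Successive approximation then realizes every jet. ∎

**Lemma 5.** *If $H$ and $H'$ are full and not orthogonal, then $H+H'$ is full, provided $y_1$ avoids a proper analytic set depending only on $H$ and $H'$.*

*Proof.* **Two lines.** Take unit vectors with $0<\theta\cdot\theta'<1$ and work in their plane. By Lemma 4, it suffices to find $\delta(2,2)=9$ iterated brackets of the two generators with independent 2-jets. The relevant minors are analytic in the base point, so one base point suffices.

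Put $v=\theta+\theta'$, $a=(\theta\cdot v)\theta$ and $b=(\theta'\cdot v)\theta'$. Substitute $z=Lv+\eta/L$ and let $L\to\infty$. After multiplication by constants, the generators converge, with all derivatives, to $ae^{a\cdot\eta}$ and $be^{b\cdot\eta}$.

Let $J$ be rotation by $\pi/2$, and put $X_p=J(p-v)\,e^{p\cdot\eta}$. Since $a\perp a-v$ and $b\perp b-v$, the limits are nonzero multiples of $X_a$ and $X_b$. A direct computation gives
$$[X_p,X_q]=\det(p-v,\,q-v)\,X_{p+q}.$$
For $p=a$, the determinant is a nonzero multiple of $a\cdot(q-a)$. This number is negative at $q=b$, since $|a|=|b|$. It is positive at $q=ia+jb$ for $i,j\ge1$. The symmetric statement holds for $p=b$.

Thus every $X_{ia+jb}$ with $i,j\ge1$ is a multiple of an iterated bracket. No nonzero polynomial vanishes on this grid of frequencies, so the corresponding functions $e^{(p-v)\cdot\eta}$ span all 3-jets. Since $X_p=e^{v\cdot\eta}J\nabla e^{(p-v)\cdot\eta}$, the 2-jets of these fields span a space of dimension nine. The same is true of the original brackets for large $L$.

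**General case.** The space $H'$ has a basis of unit vectors not orthogonal to $H$. Adding them one at a time, we may assume $H'=\mathbb R\theta\not\subset H$ and $\dim H\ge2$.

Let $\theta'$ and $e$ be the normalized projections of $\theta$ onto $H$ and $H^\perp$. By the first case, the plane $\operatorname{span}(\theta',e)$ is full. The special linear algebras of this plane and of $H$ generate that of $H\oplus\mathbb Re$. The fields on the two spaces also realize every value at $0$, and include one vanishing to order exactly two. Lemma 4 applies. ∎

### C.5. Constructing the splitting

Let $H_m$ be the span of the projections of $\mu_m$ onto the eigenspaces of $\Sigma$. For $1\le j\le\infty$, consider the $m$ with $b_m\ne0$ and $\nu(m)<j$. Link two of them when their spaces are not orthogonal. A *$j$-block* is the sum of the $H_m$ over a connected component. The $j$-blocks are mutually orthogonal and $\Sigma$-invariant, and they stabilize for large $j$.

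For a $j$-block $H$, put
$$P_H=\exp\sum_{\nu(m)<j,\ \mu_m\in H}b_m[m].$$
Since $\mu_m\ne0$ for $m\ne0$, the terms of $\prod_{H'}P_{H'}$ with $\mu_m\in H$ are exactly those of $P_H$.

For $j=\infty$ this product is $P$, so each $P_H$ is a finite sum with positive coefficients. Replacing $[m]$ by the Dirac mass at $\mu_m$ shows that the law of the means is a product over the $\infty$-blocks. These blocks, completed by eigenlines of $\Sigma$, therefore form a splitting. This is the splitting in Proposition 4.

**Lemma 6.** *Suppose that $b_m\ne0$, $\nu(m)=j$, and $\mu_m$ lies in no $j$-block. Then $H_m$ is full.*

*Proof.* **The form of $m$.** Up to terms of level above $j$,
$$P=\prod_HP_H+\sum_{\nu(m')=j}b_{m'}[m'],$$
where the product is over the $j$-blocks. So each nonconstant term of $P_H$ of level below $j$ is a multiple of some $[\ell_k]$.

Since $b_m\neq0$, the element $m$ occurs in $P$ or in the product. In the first case it is some $\ell_k$. In the second it involves at least two blocks, so it is a sum of $\ell_k$'s from distinct blocks. In either case, by orthogonality,
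$$m=c_m\cdot z-\tfrac12|c_m|^2.\tag{14}$$

**Fields in $\mathfrak g$.** Let $\zeta^{<j}$ solve (12) with only the terms of level below $j$. Then
$$\zeta=\zeta^{<j}+\tau^j\sum_{\nu(m')=j}b_{m'}\int_{s_1}^s\dot c_{m'}\,e_{m'}\,e^{c_{m'}\cdot\eta}+O(\tau^{j+1}).$$
The equation for $\zeta^{<j}$ decouples over the $j$-blocks. Its component on $H$ has coefficients in $\mathcal A(\{m':\mu_{m'}\in H\})$, which involves no letter of degree $m$.

If $\Lambda$ is supported on $\mathcal Oe_m$, it follows that $\Delta_\Lambda\zeta^{<j}=0$. Hence
$$V_\Lambda(\eta):=\Lambda\big(\dot c_m\,e_m\,e^{c_m\cdot\eta}\big)\in\mathfrak g.$$
By (14), $\operatorname{div}V_\Lambda-(y_1+\eta)\cdot V_\Lambda=-\Lambda(\partial_se^{m(s,y_1+\eta)})=0$. Thus $V_\Lambda\in\mathfrak s(H_m)$.

**Prescribing their jets.** In an orthonormal eigenbasis of $H_m$, write $c_m=(\kappa_au_a)_{a\le h}$ with $\kappa_a>0$. Let $\mathcal F$ be spanned by the functions $u_a^3$ and $u_a^3u_b$ for $a,b\le h$, together with $u_1^3u_2^2$ if $h\ge2$. These functions are linearly independent. To see this, group them by their signs under the monodromies $u_a\mapsto-u_a$, and compare poles within each group.

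The space $\mathcal F$ contains
$$\dot m:=\partial_sm(s,y_1)=\tfrac12\sum_{a\le h}\big(\kappa_a^2u_a^4-\kappa_ay_{1,a}u_a^3\big).$$
Suppose $f\in\mathcal F$ and $fe_m=\partial_s(\chi e_m)$ with $\chi\in\Bbbk$. Then $\dot\chi+\dot m\chi=f$ on every branch. Puiseux expansions show that $\chi$ is bounded everywhere:

- At $s=-\lambda_a$ with $a\le h$, the function $\dot m$ has a pole of order exactly two and $f$ has one of order at most two. If $\chi$ were unbounded, $\dot m\chi$ would dominate.
- At any other finite point, $\dot m$ and $f$ are bounded. If $\chi$ were unbounded, $\dot\chi$ would dominate.
- At infinity, $\dot m$ and $f$ are $O(|s|^{-3/2})$. Again $\dot\chi$ would dominate.

A bounded algebraic function is constant, so $f\in\mathbb C\dot m$. We may therefore prescribe $\Lambda$ freely on $\mathcal Fe_m$, subject only to $\Lambda(\dot me_m)=0$.

Up to nonzero factors, the values of $\Lambda$ on our basis are the entries of $V_\Lambda(0)$ and $DV_\Lambda(0)$ and, if $h\geq2$, the number $\partial_2^2(V_\Lambda)_1(0)$. The constraint reads $\operatorname{div}V_\Lambda(0)=y_1\cdot V_\Lambda(0)$. If $h=1$, we obtain a generator of $\mathfrak s(H_m)$. If $h\ge2$, Lemma 4 applies. ∎

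The $(j+1)$-blocks arise from the $j$-blocks and the spaces of Lemma 6 by merging non-orthogonal subspaces. These mergers do not depend on $y_1$. By Lemma 5 and induction, every $\infty$-block is full. Since $\delta(1,n)=1$, inequality (13) gives
$$\Omega_n\ge\sum_i\delta(d_i,n)-d.\tag{15}$$

### C.6. Proposition 4: Exact complexity of the flow map

We use two results on differential fields of characteristic zero (Kolchin, 1973, Ch. II, Theorem 1 and Proposition 14).

- Elements $g_1,\dots,g_N$ are linearly independent over the constants if and only if some generalized Wronskian $\det(\partial^{\alpha_i}g_j)$ is nonzero.
- Every intermediate differential field of a finitely generated differential field extension is finitely generated.

**Lower bound.** Consider the differential field generated over $\mathbb C$ by $Z$, for the derivations $\partial_{y_i}$. By the second result, its field of constants $\mathcal K$ has finite transcendence degree. The $u_a$ and $E_k$ contribute at most $K+1$ to $\Omega_n$. So by (15), at least $\sum_i\delta(d_i,n)-C$ derivatives of $Z$ of order at most $n$ are algebraically independent over $\mathcal K$.

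Every finite set of monomials in these derivatives has a nonzero generalized Wronskian. It is analytic in $(s,y)$, so it vanishes identically in $y$ for at most countably many $s$. Discard these values, for all $n$ and all finite sets of monomials. At every remaining $s$, the chosen derivatives of $Z(s,\cdot)$ are algebraically independent over $\mathbb C$. With (4), this proves the lower bound in (3).

**Upper bound.** It suffices to treat one factor, of dimension $h$. Let $\mathcal K_0$ be the field generated by $y$, $\Phi$ and the finitely many exponentials in (2). Expanding the determinant along its first column, we can solve (2) rationally for $\partial_1\Phi_i$, for some $i$.

Now differentiate this identity. Use induction on the total order, and then on the number of factors $\partial_1$. It shows that each $\partial^\alpha\partial_1\Phi_i$ with $|\alpha|\le n-1$ is rational over $\mathcal K_0$ in the remaining derivatives of order at most $n$. There are $\delta(h,n)$ of those, which proves (3).

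**Arity.** Let $r'=\max d_i$, so that $r'\ge r$. The arity is at most $r$, which settles the case $r'=1$. If $r'\ge2$, then $\delta(r',n)\sim(r'-1)n^{r'}/r'!$. Proposition 1 then shows that the arity is at least $r'$. ∎

### C.7. Proposition 5: Two components, and generic mixtures

**Part 1.** Let $H$ be the span of the projections of $\mu_1-\mu_0$ onto the eigenspaces of $\Sigma$. Together with eigenlines in $H^\perp$, it forms a splitting.

Conversely, over any splitting, the log-Laplace transform $\frac12\xi^\top\Sigma\xi+\log\sum_kw_ke^{\mu_k\cdot\xi}$ is additive. Its second term is $O(|\xi|)$, so each term is additive separately. Hence the factors are $\Sigma$-invariant and the two-point law of the means is a product. One factor therefore contains $\mu_1-\mu_0$, and so contains $H$. Thus $r=\dim H$.

**Part 2.** Let $s_t<s_T$ be the values of $s$ at the two times. Take a two-component mixture with $\Sigma\succ0$ and $r=d$, and a nonexceptional horizon $s'$ close to $s_T$. Let $s\mapsto as+b$ fix $s_t$ and send $s'$ to $s_T$. For $s'$ close enough, $a\Sigma-bI\succ0$.

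Up to dilation, the mixture with means $\sqrt a\,\mu_k$ and covariance $a\Sigma-bI$ has the same flow on $[s_t,s_T]$ as the original has on $[s_t,s']$. Repeating a component, we obtain one parameter value with $K+1$ components at which $\omega_{\Phi_{t,T}}(n)\ge\delta(d,n)-C$ for all $n$.

The parameter space is connected, and $\Phi_{t,T}$ is jointly analytic in the parameters and the initial point. The countably many Wronskians that certify this bound are therefore not identically zero in the initial point, for all parameters outside a null set. For those parameters, Proposition 1 gives arity $d$. ∎
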